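# How Deep Must a Super-Expressive Network Be? The Sharp Bound 2T+1

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation function is super-expressive if networks of one fixed size approximate every continuous function on a cube arbitrarily well. Wang et al. (2024) proved this for activations that have an analytic non-polynomial piece and can reproduce a triangle wave, with a depth that depends on the activation. We determine this dependence. If the triangle wave takes $T$ hidden layers, then $2T+1$ hidden layers suffice in every dimension. For every $T$, an increasing activation given in closed form needs all $2T+1$ layers, however large the fixed width is. In one variable, the minimum depths that occur are exactly $T,T+1,\dots,2T+1$. Thus no single depth serves all super-expressive activations. For EUAF and PEUAF, the minimum depth is exactly three in every dimension.

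## 1. Introduction

Classical approximation theory treats most activation functions alike: when the width may grow, one hidden layer suffices for every continuous non-polynomial activation (Leshno et al., 1993). The choice of activation matters much more when the size of the network is fixed. A standard example is built from the triangle wave $g(t)=\operatorname{dist}(t,2\mathbb Z)$:

$$
\mathrm{PEUAF}(t)=\begin{cases}g(wt),&t\ge0,\\ t/(1-t),&t<0.\end{cases}
$$

Here $w\ne0$ is a frequency, and $w=1$ gives the elementary universal activation function, EUAF. Networks of fixed size with this activation are dense in $C([0,1]^d)$ (Shen et al., 2022).

Wang et al. (2024) isolated the two properties responsible. Their class $\mathscr A$ consists of the activations that are real analytic and non-polynomial on some interval, and for which some network equals $g$ on $[0,\infty)$. For each of them, width $O(d^2)$ and depth $O(1)$ suffice, with constants depending on the activation.

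This raises two questions. 1) Must the depth depend on the activation? A wide but shallow network might be able to imitate the network that produces $g$, or to do without it. 2) If so, how is the necessary depth related to the depth of the triangle wave?

We answer both. Let $\ell(t)=\log(1+t)$, and let $\ell_k$ be its $k$-fold iterate, with $\ell_0(t)=t$. The extremal activations are

$$
\sigma_k(t)=\begin{cases}\ell_k(t)+\tfrac12\,g(\ell_k(t)),&t\ge0,\\ 1-e^{-t},&t<0,\end{cases}\qquad k=0,1,2,\dots
$$

They are continuous and strictly increasing, and their wave has a decaying frequency. Our contributions are the following.

- If the triangle wave takes $T$ layers, then $2T+1$ layers suffice for uniform approximation in every dimension.
- This bound is attained for every $T$. The activation $\sigma_k$ belongs to $\mathscr A$, has $T=k+1$, and needs exactly $2k+3$ layers. In one variable, every depth from $T$ to $2T+1$ is the minimum for some member of $\mathscr A$ with that value of $T$.
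- EUAF and PEUAF need exactly three hidden layers, and width $6d(d+1)$ suffices at that depth.

## 2. Related Work

### 2.1 Conventional Activation Functions

ReLU, the sigmoid and other piecewise Pfaffian activations are not super-expressive (Yarotsky, 2021). Their depth hierarchies, such as those of Telgarsky (2016) and Safran (2026), compare the widths needed for particular targets. Our separation is of a different kind. At one depth a fixed architecture approximates every continuous function, while with one layer fewer no fixed width suffices.

### 2.2 Super-Expressive Activation Functions

Maiorov and Pinkus (1999) obtained depth two by storing a countable dense family of functions in the activation. Elementary constructions of depth three are known when the discontinuous floor function is allowed (Yarotsky, 2021; Cheng et al., 2026).

For EUAF, Shen et al. (2022) use depth five in one variable, and depth eleven with width $36d(2d+1)$ in general. Maiti et al. (2024) reduce the number of parameters at depth eleven. Li et al. (2026a) also approximate first derivatives, at depth $2d+5$. Li et al. (2026b) obtain $L^p$ approximation with four layers of a related continuous activation.

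Less is known about lower bounds on depth. One hidden layer never suffices for $d\ge2$ and a locally integrable activation (see Cheng et al., 2026). Yarotsky (2023) excludes networks with only one layer of standard transcendental activations, and certain two-layer sine networks. To our knowledge, no super-expressive activation was previously known to require more than three layers.

We use several earlier ideas. Reading values from an irrational winding through a staircase is due to Yarotsky (2021) and Shen et al. (2022). Shifted grids go back to Kolmogorov (1957), and our tables follow Maiorov and Pinkus. Lemma 4 is a local version of the preparation theorems for exp-log functions (Lion and Rolin, 1997; Opris, 2021). We prove it by the valuation argument of van den Dries et al. (1994).

## 3. Determining the Depth of Super-Expressive Networks

Depth counts hidden layers, and the output layer is affine. Fix an activation $\varrho$. A continuous map is *available at depth $L$* if there is an $N$ such that, on every compact set, the map is a uniform limit of $\varrho$-networks of width at most $N$ and depth at most $L$. We define:

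- $T(\varrho)$, the least depth at which $g$ is available;
- $D_d(\varrho)$, the least $L$ for which there is an $N$ such that networks of width at most $N$ and depth at most $L$ approximate every $f\in C([0,1]^d)$ uniformly.

Let $\mathscr B$ consist of the activations with $T(\varrho)<\infty$ that are real analytic and non-polynomial on some interval. Since $g$ is periodic, $\mathscr A\subseteq\mathscr B$.

**Theorem 1.**

1. *For every $\varrho\in\mathscr B$ and $d\ge1$,*
$$T(\varrho)\le D_1(\varrho)\le D_d(\varrho)\le 2T(\varrho)+1 .$$
2. *For all $k\ge0$ and $d\ge1$, we have $\sigma_k\in\mathscr A$, $T(\sigma_k)=k+1$ and $D_d(\sigma_k)=2k+3$. Moreover, $D_d(\mathrm{EUAF})=D_d(\mathrm{PEUAF})=3$.*
3. *For all integers $1\le T\le D\le 2T+1$, there is a continuous, strictly increasing $\varrho\in\mathscr A$ with $T(\varrho)=T$ and $D_1(\varrho)=D$. If $D>T$, it satisfies $D_d(\varrho)=D$ for every $d$.*

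We first look at some members of $\mathscr B$. Let $E_k$ be the $k$-fold iterate of $e^t-1$, which is the inverse of $\ell_k$. Since $-\sigma_k(-t)=e^t-1$ for $t\ge0$, and $g(t+1)=1-g(t)$, the identity

$$
g(t)=\tfrac32-\sigma_k(E_k(t+3))+\sigma_k(E_k(t+2)),\qquad t\ge0, \tag{1}
$$

describes a network of width two and depth $k+1$. Hence $\sigma_k\in\mathscr A$. All pre-activations of this network have absolute value at least $2$.

Wang et al. also give two activations that equal $\varrho_1(t)=\frac t{1+t}+\frac{g(t)}{t^2+10}$ and $\varrho_2(t)=t+\frac{g(t)}{t+1}$ for $t>0$. As $R\to\infty$ through even integers,

$$
\begin{aligned}
R^2[\varrho_1(R+t)-\varrho_1(R+t+1)]&\to2g(t)-2,\\
R[\varrho_2(R+t)-\varrho_2(R+t+1)+1]&\to2g(t)-1,
\end{aligned}
$$

locally uniformly. So both lie in $\mathscr B$ with $T=1$, and three layers suffice for them. Wang et al. treat these examples through the closure of $\mathscr A$ under locally uniform convergence. That closure is too large for their theorem: attaching suitable tails shows that it contains every continuous function, including ReLU. We use $\mathscr B$ in its place.

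The proof of Theorem 1 has three steps.

**First step.** We prove the general upper bound. A *corner* is a point with finite, unequal one-sided derivatives.

**Theorem 2.** *For $\varrho\in\mathscr B$, networks of depth $2T(\varrho)+1$ and width $O(d2^d)$ approximate every $f\in C([0,1]^d)$ uniformly. If $\varrho$ has a corner, width $O(d^2)$ suffices. The constants depend only on $\varrho$. For EUAF and PEUAF, width $6d(d+1)$ suffices.*

**Second step.** We modify $\sigma_k$ so that it needs fewer layers. Put $\chi(t)=e^t\min\{1,\max\{0,2-|t|\}\}$. For rational $c_1,\dots,c_m$, a *thin table of order $s$* is a function

$$
H(t)=\sum_{\nu=1}^m c_\nu\,\chi\big(8m(t-E_s(\nu))\big).
$$

Its terms have disjoint supports, lying within $1/(4m)$ of the points $E_s(\nu)$. A *wide table* vanishes for $t<0$, and for $t\ge0$ equals

$$
H(t)=\sum_{\nu=1}^m c_\nu\max\{0,1-|\ell_k(t)-\nu|\}.
$$

Choose either the thin tables of one order $s\in\{0,\dots,k\}$ or the wide tables. Enumerate all pairs $(H_i,R_i)$ consisting of such a table and a positive integer with $\operatorname{supp}H_i\subseteq[-R_i,R_i]$. Set

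$$t_1=4,\qquad t_{i+1}=e^{t_i},\qquad J_i=[1/t_i,2/t_i],$$

and let $\mathcal L_i$ map $J_i$ affinely onto $[-R_i,R_i]$. Define $P=\epsilon_iH_i\circ\mathcal L_i$ on $J_i$ and $P=0$ elsewhere, where the $\epsilon_i>0$ are small enough to make $P$ Lipschitz with constant $1/2$. The activation

$$\sigma_k(t)+P(-t)$$

is denoted by $\sigma_{k,s}$ in the thin case and by $\widehat\sigma_k$ in the wide case. It is continuous and strictly increasing. It still satisfies (1), so it lies in $\mathscr A$ and has $T\le k+1$.

**Theorem 3.** *We have $D_d(\sigma_{k,s})\le T(\sigma_{k,s})+s+1$ for every $d$, and $D_1(\widehat\sigma_k)\le k+1$.*

**Third step.** We prove matching lower bounds. Call a formula in $t$ *simple* if it is built from $t$, constants and terms $e^{at+b}$ by arithmetic operations and logarithms.

**Theorem 4.** *Let $\varrho$ and $L$ be as in one of the following cases.*

- *(a) $\varrho$ is given by a simple formula for $t<0$ and by $\alpha_1\ell_k(t)+\alpha_2\,g(w\ell_k(t))$ for $t\ge0$, and $L=2k+2$.*
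- *(b) $\varrho=\sigma_{k,s}$ and $L=k+s+1$.*
- *(c) $\varrho=\widehat\sigma_k$ and $L=k$.*

*Let $\phi_n$ be $\varrho$-networks of one variable, of bounded width and depth at most $L$, with skip connections allowed. If $\phi_n\to f\in C([0,1])$ in measure, then $f$ is monotone on some interval.*

*In case (c), whether or not the networks converge, infinitely many of them are monotone on a common subinterval of $[0,1]$. In case (a) with $k=0$, every neuron of every network may have its own frequency $w$.*

### 3.1 Proof of Theorem 2

The identity is available at depth one with one neuron, by a difference quotient at a point where $\varrho'\ne0$. Hence available maps can be run in parallel. They can also be composed, with depths adding, by uniform continuity near the compact range of the inner map.

**Lemma 1.** *Let $M$ be a power of two. Let $\mathcal P_M$ be the space of continuous $1$-periodic functions that are affine between consecutive points of $M^{-1}\mathbb Z$. It is spanned by the constants and $M-1$ functions of the form $g(at+b)$.*

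*Proof.* The case $M=1$ is clear. For $M\ge2$, write a member as $u_++u_-$, where $u_\pm(t+\frac12)=\pm u_\pm(t)$. For $0\le i<M/2$, the function $g(2t-2i/M)-\frac12$ has the same symmetry as $u_-$, and its corners are exactly $i/M+\frac12\mathbb Z$. Subtracting suitable multiples of these functions removes all corners of $u_-$. The remainder is affine and changes sign under translation by $\frac12$, so it is zero. Apply induction to $u_+(t/2)\in\mathcal P_{M/2}$. ∎

**Addresses.** Let $M$ be the least power of two with $M\ge3(d+1)$. Let $\kappa$ be the continuous function that equals $0$ on $[0,1/M]$, equals $1$ on $[2/M,1]$, is affine in between, and satisfies $\kappa(t+1)=\kappa(t)+1$. Let $\beta\in\mathcal P_M$ equal $1$ at $1/M$ and $2/M$, and $0$ at the other points of $M^{-1}\mathbb Z\cap[0,1)$. For $0\le i\le d$, put

$$\kappa_i(t)=\kappa(t-3i/M),\qquad \beta_i(t)=\beta(t-3i/M).$$

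Each $\kappa_i$ is nondecreasing and fixes the integers, and $\kappa_i(t)\in\mathbb Z$ whenever $\beta_i(t)<1$. At each $t$, at most one $\beta_i(t)$ is nonzero. By Lemma 1, all these functions are affine combinations of $t$ and the same $M-1$ triangle waves.

Fix $f$ and $\varepsilon>0$. We may assume $0\le f\le1$. Choose an integer $K$ such that $|f(x)-f(y)|<\varepsilon$ whenever $\|x-y\|_\infty\le1/K$, and let $m=(K+1)^d$. Give the grid point $(n_1,\dots,n_d)/K$ the number $\nu=1+\sum_j(K+1)^{j-1}n_j$, and let $f_\nu$ be the value of $f$ there. For $\mathbf i=(i_1,\dots,i_d)$, define

$$
\Lambda_{\mathbf i}(x)=1+\sum_{j=1}^d(K+1)^{j-1}\kappa_{i_j}(Kx_j)\in[1,m].
$$

Call $\mathbf i$ *safe at $x$* if $\beta_{i_j}(Kx_j)<1$ for all $j$. Since $|\kappa_i(t)-t|\le1$, a safe index satisfies

$$
\nu=\Lambda_{\mathbf i}(x)\in\mathbb Z\qquad\text{and}\qquad |f_\nu-f(x)|<\varepsilon. \tag{2}
$$

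**Values.** Let $t_0$ be the midpoint of a bounded interval where $\varrho$ is analytic and non-polynomial. By Lemma 1 of Yarotsky (2021), there is an $\omega$ such that the points $t_0+\nu\omega$, $1\le\nu\le m$, lie in that interval and the values $\varrho(t_0+\nu\omega)$ are rationally independent. By Kronecker's theorem, the real multiples of this vector of values are dense in $(\mathbb R/2\mathbb Z)^m$. So there are $\lambda\in\mathbb R$ and $c_\nu\in(0,1)$ with

$$
\lambda\varrho(t_0+\nu\omega)\equiv \frac{c_\nu}{d+1}\pmod 2,\qquad |c_\nu-f_\nu|<\varepsilon .
$$

For $0\le i\le d$, put

$$
\Phi_i(x)=\lambda\varrho\big(t_0+\omega\Lambda_{(i,\dots,i)}(x)\big),\qquad
\mu_i(x)=\prod_{j=1}^d\big(1-\beta_i(Kx_j)\big).
$$

If $\varrho$ has a corner, use $\mu_i=\max\{0,1-\sum_j\beta_i(Kx_j)\}$ instead. In both cases $0\le\mu_i\le1$, and $(i,\dots,i)$ is safe wherever $\mu_i>0$. There are $d+1$ indices and only $d$ coordinates, so at each $x$ some $\mu_i$ equals $1$.

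**Combining the values.** Multiplying $g(\Phi_i)$ by $\mu_i$ would cost another layer. We place $\mu_i$ inside the last triangle wave instead. Let $a_i=\sum_{j<i}\mu_j$ for $0\le i\le d+1$, and set

$$
\phi=\frac12\sum_{i=0}^d\left[\mu_i+(d+1)\,g\Big(\Phi_i-\frac{a_i}{d+1}\Big)-(d+1)\,g\Big(\Phi_i-\frac{a_{i+1}}{d+1}\Big)\right].
$$

If $\mu_i(x)=0$, the $i$-th term vanishes, whatever $\Phi_i(x)$ is. Otherwise (2) applies, and the term contributes

$$
\tfrac12\big[a_{i+1}-a_i+|c_\nu-a_i|-|c_\nu-a_{i+1}|\big]=\min\{c_\nu,a_{i+1}\}-\min\{c_\nu,a_i\}.
$$

This is nondecreasing in $c_\nu$. If all the $c_\nu$ involved were replaced by a single $c\in[0,1]$, the sum would telescope to $c$, because $a_0=0$ and $a_{d+1}\ge1$. Hence $\phi(x)$ lies between the least and the greatest $c_\nu$ involved, and $|\phi(x)-f(x)|<2\varepsilon$.

**Size.** The functions $\kappa_i(Kx_j)$ and $\beta_i(Kx_j)$ take $T(\varrho)$ layers, with $dM$ copies of $g$ or the identity.

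One further layer gives all $\Phi_i$ and $\mu_i$. Each $\Phi_i$ takes one neuron, evaluated where $\varrho$ is continuous. A product takes $2^d$ neurons, because

$$
\delta^{-d}\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\varrho\Big(t_*+\delta\sum_{j\in S}y_j\Big)\longrightarrow\varrho^{(d)}(t_*)\prod_j y_j\qquad(\delta\to0)
$$

locally uniformly, and $t_*$ can be chosen in the analytic interval with $\varrho^{(d)}(t_*)\neq0$. If there is a corner, $\max\{0,y\}$ takes two neurons: a difference quotient at the corner, and the identity.

Finally, $\phi$ takes $T(\varrho)$ more layers, with $2d+2$ copies of $g$ and one of the identity. For EUAF and PEUAF, each copy of $g$ is one neuron. Since $M<6(d+1)$, the stated widths follow. ∎

### 3.2 Proof of Theorem 3

Let $\varrho$ be either modified activation. For $0\le t\le1$,

$$P(t)=\varrho(-t)-1+e^{-1}\big(1-\varrho(-t-1)\big).$$

So two neurons compute any stored table on any bounded interval. One neuron computes $e^t=e^{-R}(1-\varrho(-t-R))$ on a bounded interval, for $R$ large.

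If $H$ is a wide table, then $H(E_k(1+(m-1)x))$ is the piecewise linear interpolant of $c_1,\dots,c_m$ on the uniform grid of $[0,1]$. These functions are dense, so $D_1(\widehat\sigma_k)\le k+1$.

For $\sigma_{k,s}$, keep the addresses of Section 3.1, and take a thin table with $|c_\nu-f_\nu|<\varepsilon$. Put $\psi_0=1-\beta_0$ and $\psi_1=\beta_0$. If $\mathbf i\in\{0,1\}^d$ and all $\psi_{i_j}(Kx_j)$ are positive, then $\mathbf i$ is safe at $x$. For $0<\delta\le1/d$, define

$$
\phi_\delta(x)=\delta^{-d}\sum_{\mathbf i\in\{0,1\}^d}\ \sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}H\Big(E_s(\Lambda_{\mathbf i}(x))+\frac{\delta}{8m}\sum_{j\in S}\psi_{i_j}(Kx_j)\Big).
$$

If some $\psi_{i_j}(Kx_j)$ vanishes, the inner sum cancels in pairs. Otherwise it equals $c_\nu\prod_j(e^{\delta\psi_{i_j}(Kx_j)}-1)$, with $\nu$ as in (2). As $\delta\to0$, the function $\phi_\delta(x)$ therefore converges uniformly to a convex combination of numbers within $2\varepsilon$ of $f(x)$. It is available at depth $T(\varrho)+s+1$, with a width independent of $f$, $\varepsilon$ and $\delta$. ∎

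### 3.3 Lemmas on Exponentials and Logarithms

The lower bound rests on a count: a layer adds at most one level of exponentials, and each logarithm in $\ell_k$ removes one. We need this to hold for unbounded weights and arbitrary cancellations. We use two published results.

**O-minimality** (Wilkie, 1996; van den Dries, 1998, Chapters 3–4). The structure $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is o-minimal. In particular, a definable set has nowhere dense boundary, and the members of a definable family of sets have a bounded number of connected components.

For the second result, let $\mathbb R^*$ be an ultrapower of $\mathbb R_{\exp}$ along a nonprincipal ultrafilter on $\mathbb N$. Let $\mathcal F$ be its ring of finite elements. Write $\langle S\rangle$ for the definable closure of $S$ in the restricted structure $(\mathbb R^*,+,\cdot,<,\exp|_{[0,1]})$. For a field $\mathsf K=\langle\mathsf K\rangle$, let $\operatorname{st}\mathsf K$ be the set of standard parts of its finite elements. Its value group is the $\mathbb Q$-vector space

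$$\Gamma(\mathsf K)=(\log|\mathsf K^\times|+\mathcal F)/\mathcal F.$$

**Valuation inequality** (Wilkie, 1996; van den Dries, 1997, Section 5). *Suppose that $\mathsf K=\langle\mathsf K\rangle$ contains an infinite element and $\mathsf K'=\langle\mathsf K\cup\{y\}\rangle$. Then $\dim_{\mathbb Q}\Gamma(\mathsf K')/\Gamma(\mathsf K)\le1$. If $\operatorname{st}\mathsf K'\ne\operatorname{st}\mathsf K$, then $\Gamma(\mathsf K')=\Gamma(\mathsf K)$.*

This is the one-generator case of the inequality for polynomially bounded structures with rational exponents.

From now on, boxes are bounded and open. Consider a formula built from variables and constants by arithmetic operations, $\exp$ and $\log$. Its constants are arbitrary real sequences indexed by $n$, so it defines a sequence $u=(u_n)$ of functions. We call $u$ *elementary* on a box $Q$ if, for every $n$, all denominators are nonzero and all arguments of logarithms are positive on $Q$. Partial derivatives of elementary sequences are elementary.

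To *refine* is to pass to a subsequence and a smaller box. Boundedness, $O(1)$ and $o(1)$ are always uniform on the box. We say that $u$ has *bounded oscillation* if $u_n=c_n+O(1)$ for some numbers $c_n$.

**Lemma 2.** *Let $X_n\subseteq\mathbb R^m$ be members of one definable family, and let $Q$ be a box. There is a finite list of sub-boxes of $Q$ such that, for each $n$, one of them is contained in $X_n$ or disjoint from it.*

*Proof.* Take a cube that fits inside $Q$ with room to spare, and divide it into $M^m$ equal closed cubes. Translate the grid slightly, depending on $n$, so that no vertex lies on $\partial X_n$.

If a small cube meets $\partial X_n$, choose a face of least dimension that does. This face has positive dimension. Its relative interior contains a whole component of $\partial X_n\cap\Pi$, where $\Pi$ is its affine span. There are $O(M^{m-1})$ such spans, each gives a bounded number of components, and a face belongs to at most $2^m$ cubes. So $O(M^{m-1})$ cubes meet $\partial X_n$, uniformly in $n$.

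For a fixed large $M$, some cube therefore lies inside or outside $X_n$. Its size does not depend on $n$, so it contains a box from a fixed finite list. ∎

**Lemma 3.** *For an elementary sequence $u$, each of the following can be achieved by refining.*

1. *The sign of $u$ is constant, and $u$ is monotone in each variable, in directions independent of $n$.*
2. *Either $u$ is bounded or $|u|\to\infty$ uniformly.*
3. *If the range of each $u_n$ is covered by a bounded number of given intervals, then it lies in one of them.*

*Proof.* For (1), apply Lemma 2 to the sets where $u$ and its partial derivatives are positive or negative. For (2), first arrange (1), and pass to a subsequence on which the values of $|u_n|$ at the center are bounded or tend to infinity. Keep the orthant where $|u_n|$ is respectively no larger, or no smaller, than at the center. For (3), apply (1) to $u$ minus each finite endpoint. ∎

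Now divide the variables into *slow* variables $x$ and *fast* variables $z$, and define levels as follows.

- A formula has *level $-1$* if it contains no fast variable.
- It has *level $0$* if it has the form $a\cdot z+c$, where $a$ is a vector of constants and $c$ has level $-1$.
- For $h\ge0$, it has *level $h+1$* if it is built from formulas of level $h$ and their exponentials by arithmetic operations and logarithms.

These classes increase with $h$, and each is closed under linear combinations with constant coefficients. If every variable is declared fast, we speak of the *absolute level*. Every formula has a finite absolute level, and absolute level $-1$ means constant.

**Lemma 4.** *Let $u$ be elementary of level $h\ge0$, and let $0\le j\le h+1$. After refining,*

$$\ell_j(|u|)=b+O(1)$$

*for an elementary sequence $b$ of level $h-j$. In particular, if $u$ has absolute level $h$, then $\ell_{h+1}(|u|)$ has bounded oscillation after refining.*

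*Proof.* The case $j=0$ follows from Lemma 3(1). Since $t\mapsto\ell(|t|)$ is $1$-Lipschitz, it suffices to prove the case $j=1$ and iterate.

*A generic point.* Real sequences define elements of $\mathbb R^*$. Let $\mathsf C$ be a countable elementary substructure of $\mathbb R^*$, in the language of $\mathbb R_{\exp}$, that contains the constants of $u$ and an infinite element. A set $X$ definable over $\mathsf C$ is the ultraproduct of members $X_n$ of a definable family. Below, "almost all" refers to the ultrafilter.

By Lemma 2, the boxes that lie inside almost all $X_n$, or outside almost all $X_n$, have dense union in $Q$. There are countably many sets $X$. So Baire's theorem gives a real point $\xi\in Q$ with the following property.

> **(G)** If $X$ is definable over $\mathsf C$ and $\xi\in X$, then some box around $\xi$ lies in almost all $X_n$.

List the slow coordinates of $\xi$ first. Then $\xi_i$ is not the standard part of any element $F(\xi_1,\dots,\xi_{i-1})$ with $F$ definable over $\mathsf C$. Indeed, (G) applies to the set $\{y_i\le F(y_1,\dots,y_{i-1})\}$ or to its complement. Hence $\xi_i$ can be moved by a positive real amount in both directions without crossing $F(\xi_1,\dots,\xi_{i-1})$.

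*Good pairs.* Call $(\mathsf K,V)$ *good* if $\mathsf C\subseteq\mathsf K=\langle\mathsf K\rangle$, the set $V\subseteq\mathsf K$ is a $\mathbb Q$-subspace, and

$$e^V\subseteq\mathsf K,\qquad \log|\mathsf K^\times|\subseteq V+\mathcal F .$$

The pair $(\mathsf C,\mathsf C)$ is good, and so is an increasing union of good pairs. A good pair has three further properties.

(i) *$\mathsf K$ is closed under logarithms.* A positive element has the form $e^vy$ with $v\in V$, $y\in\mathsf K$ and $\log y$ finite. Then $\log y$ is definable from $y$ in the restricted structure.

(ii) *If $y\in\mathbb R\setminus\operatorname{st}\mathsf K$, then $(\langle\mathsf K\cup\{y\}\rangle,V)$ is good.* This is the second part of the valuation inequality.

(iii) *If $V\subseteq W\subseteq\mathsf K$ and $W$ is a $\mathbb Q$-subspace, then $(\langle\mathsf K\cup e^W\rangle,W)$ is good.* Each element of the new field involves finitely many exponentials. So it suffices to adjoin a single $e^y$ with $y\in\mathsf K$, replacing $V$ by $V+\mathbb Qy$. If $y-v$ is finite for some $v\in V$, then $e^y=e^ve^{y-v}$ already lies in $\mathsf K$. Otherwise the class of $y$ is outside $\Gamma(\mathsf K)$. By the valuation inequality, it spans the new value group over $\Gamma(\mathsf K)$.

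*Climbing the levels.* Suppose that an initial group of coordinates of $\xi$ has been treated, in the following sense. We have a good pair $(\mathsf K,W_{-1})$, where $W_{-1}$ is the set of values of all formulas in those coordinates with constants in $\mathsf C$. Moreover, every element of $\mathsf K$ is definable from $\mathsf C$ and those coordinates.

Regard the next group of coordinates as fast. Let $W_h$ be the set of values at $\xi$ of the level-$h$ formulas, in the two groups, that have constants in $\mathsf C$ and are defined at $\xi$. Adjoin the new coordinates to $\mathsf K$ one at a time, obtaining $\mathsf K_0$. By genericity and (ii), the pair $(\mathsf K_0,W_{-1})$ is good. Also $W_0\subseteq\mathsf K_0$. Put $\mathsf K_{h+1}=\langle\mathsf K_h\cup e^{W_h}\rangle$. By (iii), (i) and induction,

$$
(\mathsf K_h,W_{h-1})\text{ is good and }W_h\subseteq\mathsf K_h\qquad(h\ge0). \tag{3}
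$$

Taking the union over $h$ shows that the enlarged group has been treated.

Start with $(\mathsf C,\mathsf C)$ and no coordinates. Run this construction for the slow coordinates, and then for the fast ones. In the second run, (3) gives a formula $b$ of level $h-1$ and an integer $B$ such that

$$|\log(1+|u|)-b|\le B$$

at $\xi$. Apply (G) to the set where $b$ is defined and this inequality holds. This gives the required box and subsequence. ∎

### 3.4 Proof of Theorem 4 Based on Lemma 4

We record the rapid oscillations of a network by auxiliary fast variables. Write $\{\cdot\}$ for the coordinatewise fractional part.

A tuple $p=(p^1,\dots,p^r)$ of elementary sequences on an interval $I$ is *free* if, for every nonzero $b\in\mathbb Z^r$, no refinement makes the derivative $b\cdot p'$ bounded. A *chart* consists of $I$, a free tuple $p$, and a box $Z\subseteq(0,1)^r$. We allow $r=0$. The domains of the chart are

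$$\Omega_n=\{x\in I:\{p_n(x)\}\in Z\}.$$

An elementary sequence $F$ on $I\times Z$ *represents* a sequence of functions if the $n$-th function equals $F_n(x,\{p_n(x)\})$ on $\Omega_n$. Unless stated otherwise, $x$ is slow and $z\in Z$ is fast. In identities on $\Omega_n$, the letter $z$ stands for $\{p_n(x)\}$.

We change charts in three ways:

- refine the box $I\times Z$;
- append a component to $p$ that keeps it free, replacing $Z$ by $Z\times(0,1)$;
- replace $(p,Z)$ by $(p/b_0,Z/b_0)$ for a positive integer $b_0$.

In the third case, the old $z$ equals $b_0$ times the new $z$ on the new domain. All three changes therefore preserve existing representations and their levels.

**Lemma 5.** *Let $(I,p,Z)$ be a chart.*

1. *For each interval $I'\subseteq I$ and box $Z'\subseteq Z$, the measure of $\{x\in I':\{p_n(x)\}\in Z'\}$ tends to $|I'||Z'|$.*
2. *If $q$ is elementary on $I$, the chart can be changed so that*
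$$q\equiv b\cdot z+c(x)\pmod 1\quad\text{on }\Omega_n .$$
*Here $b$ is an integer vector independent of $n$, and $c$ is elementary with $c$ and $c'$ bounded. If $b=0$, then $q$ has bounded oscillation.*

*Proof.* (1) By Weyl's criterion, it suffices to show that $\int_{I'}e^{2\pi i\eta_n}\to0$ for $\eta=b\cdot p$ with $b\in\mathbb Z^r\setminus\{0\}$. By o-minimality, $I'$ splits into at most $B$ intervals on which $\eta_n'$ is monotone, with $B$ independent of $n$.

For fixed $R$, the set where $|\eta_n'|\le R$ consists of at most $B$ intervals. Its measure tends to zero. Otherwise it would contain a fixed interval for infinitely many $n$, contradicting freeness. On each of the at most $2B$ remaining intervals, integration by parts bounds the integral by $1/R$. Let $n\to\infty$, and then $R\to\infty$.

(2) If $(p,q)$ is free, append $q$. Otherwise, after refining, $b_0q-b\cdot p$ has bounded derivative for some nonzero integer vector $(b_0,b)$. Since $p$ is free, $b_0\ne0$, and we may take $b_0>0$. Replace $(p,Z)$ by $(p/b_0,Z/b_0)$. Now $q-b\cdot p$ has bounded derivative. Subtracting a suitable integer for each $n$ makes it bounded, and gives $c$. ∎

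Start with $I=(0,1)$ and $r=0$. After passing to a subsequence, the networks have a common architecture. We treat their neurons one at a time, layer by layer, changing the chart finitely often.

**Claim.** *The output of each neuron in layer $j\le L$ is represented by an elementary sequence such that:*

- *if $j\le k$, it involves only $x$ and has absolute level $j$;*
- *if $j\ge k+1$, it has level $j-k-1$.*

Assume the claim for the earlier layers, and let $u$ represent the pre-activation of a neuron in layer $j$. If $j\le k+1$, then $u$ involves only $x$ and has absolute level $j-1$. If $j\ge k+2$, then $u$ has level $j-k-2$. We may assume that $u$ has constant sign.

Substituting $u$ into a simple formula gives a sequence of the kind required in the claim, even if the coefficients depend on $n$. Each summand of $\varrho$ is made of *pieces*, that is, intervals on which it is given by a simple formula of one of finitely many shapes. By Lemma 3(3), a summand satisfies the claim whenever the range of $u_n$ is covered by a bounded number of its pieces. Only the triangle wave and the tables need further work.

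**The triangle wave.** Let $u>0$ and $\theta=\frac w2\ell_k(u)$, where $w=1$ in cases (b) and (c). We must represent $g(2\theta)$, which depends only on $\theta$ modulo $1$.

If $j\le k$, then $u$ has absolute level $k-1$. By Lemma 4, we may assume that $\theta$ has bounded oscillation. So only a bounded number of pieces occur.

If $j=k+1$, then $\theta$ involves only $x$. By Lemma 5(2), we may assume that $\theta\equiv\gamma\pmod1$ on $\Omega_n$, where $\gamma$ is bounded and has level $0$.

If $k+2\le j\le2k+2$, then $u$ has level $j-k-2\le k$. Lemma 4 gives

$$\theta=a\cdot z+c(x)+\tau$$

with $a$ constant and $\tau$ bounded. This equation also shows that $\tau$ has level $j-k-1$. When $k=0$, it holds with $\tau=0$, even if $w$ depends on $n$.

The vector $a$ may be unbounded, but its integer part can be removed. On $\Omega_n$ we have $z\equiv p(x)\pmod{\mathbb Z^r}$, so

$$
\theta\equiv\big(\lfloor a\rfloor\cdot p(x)+c(x)\big)+\{a\}\cdot z+\tau\pmod1 .
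$$

The expression in parentheses is elementary in $x$ alone. Applying Lemma 5(2) to it, we obtain $\theta\equiv\gamma\pmod1$, where $\gamma$ is bounded and has level $j-k-1$.

In the last two cases, Lemma 3(3) puts the range of $2\gamma$ in one interval on which $g$ is affine. Then $g(2\gamma)$ has the required level.

**The tables.** In cases (b) and (c), we must also represent $P(-u)$ for $u<0$. The sequence $1/u$ has some absolute level $h$. So we may assume that $\ell_{h+1}(1/|u|)$ has bounded oscillation. The gaps between consecutive intervals $\ell_{h+1}([t_i/2,t_i])$ tend to infinity, because

$$\ell_{h+1}(t_{i+1}/2)-\ell_{h+1}(t_i)\ge\ell_h(t_i)-1-\ell(\ell_h(t_i)).$$

Hence the range of $|u_n|$ meets a bounded number of the intervals $J_i$. After refining, either $P(-u)=0$, or this range lies in a single $J_i$, with $i$ depending on $n$.

It remains to represent $H_n(v)$, where $H_n$ now denotes the table met by the $n$-th network and $v$ is an affine function of $u$. Tables vanish on $(-\infty,0]$, so assume $v>0$.

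In case (c), we have $j\le k$. So $\ell_k(v)$ has bounded oscillation after refining, and only a bounded number of pieces occur.

In case (b), put $\theta=\ell_s(v)$, and let $m_n$ be the number of terms of $H_n$. If $m_n$ is bounded along a subsequence, or if $\theta$ has bounded oscillation, then again only a bounded number of pieces occur. So assume $m_n\to\infty$. We show that, after refining, either $\theta$ has bounded oscillation or

$$
\theta=q(x)+o(1)\quad\text{for an elementary }q. \tag{4}
$$

If $j\le k+1$, then (4) holds with $q=\theta$. If $k+2\le j\le k+s+1$, then $s\ge1$ and $v$ has level $s-1$. By Lemma 4,

$$\ell_{s-1}(v)=y+O(1),\qquad y=a\cdot z+c(x).$$

Put $A=1+\|a\|_1$. By Lemma 3(2), we may assume that one of the following holds.

- $|c|/A\to\infty$ uniformly. Then $\theta=\log|c|+o(1)$, which is (4).
- Both $c/A$ and $A$ are bounded. Then $\theta$ is bounded.
- $c/A$ is bounded and $A\to\infty$. Then $y/A$ is bounded. It cannot tend to zero uniformly on any box, since $\|a\|_1/A\to1$. By Lemma 3(1) and (2), we may therefore assume that $A/y$ is bounded too. Thus $\theta=\log A+O(1)$.

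Now assume (4), and apply Lemma 5(2) to write $q\equiv b\cdot z+\tilde c(x)$. If $b=0$, then $\theta$ has bounded oscillation.

If $b\ne0$, fix $x_0\in I$ and pass to a subsequence on which $\tilde c_n(x_0)$ converges. Choose $z_0\in Z$ with $b\cdot z_0+\lim\tilde c_n(x_0)\notin\mathbb Z$, and shrink the box around $(x_0,z_0)$. Since $\tilde c'$ is bounded, $\theta$ then stays a fixed positive distance from $\mathbb Z$ on $\Omega_n$, for large $n$. But $\ell_s$ is $1$-Lipschitz, so $H_n(t)\ne0$ forces $\operatorname{dist}(\ell_s(t),\mathbb Z)\le1/(4m_n)$. Hence $H_n(v)=0$ on $\Omega_n$ for large $n$. This proves the claim.

**Monotonicity of the limit.** By the claim, some elementary $F$ represents the outputs $\phi_n$. Refine so that $F$ is monotone in each variable. Say that it is nondecreasing in $x$, the other case being symmetric. Taking opposite orthants about the center of $Z$, we find boxes $Z_-,Z_+\subseteq Z$ such that

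$$F_n(y,z_-)\le F_n(y',z_+)\qquad\text{whenever }y\le y'\text{ and }z_\pm\in Z_\pm .$$

Let $x<x'$ lie in $I$, and take disjoint intervals $U\ni x$ and $U'\ni x'$ in $I$. By Lemma 5(1), the sets

$$\{y\in U:\{p_n(y)\}\in Z_-\}\qquad\text{and}\qquad\{y\in U':\{p_n(y)\}\in Z_+\}$$

have measures bounded below for large $n$. By convergence in measure, both contain points where $|\phi_n-f|$ is arbitrarily small. Hence $\inf_Uf\le\sup_{U'}f$. Shrinking $U$ and $U'$ gives $f(x)\le f(x')$, so $f$ is monotone on $I$.

In case (c), Lemma 5(2) was never used. So $r=0$, and the $\phi_n$ in the subsequence are themselves monotone on $I$. ∎

### 3.5 Proof of Theorem 1 Based on Theorems 2–4

(1) Approximating rescaled copies of $g$ gives $T(\varrho)\le D_1(\varrho)$. Restricting networks to a coordinate line gives $D_1(\varrho)\le D_d(\varrho)$. The last inequality is Theorem 2.

(2) There are continuous functions that are monotone on no interval, such as the Weierstrass function. So $D_1(\varrho)>L$ in each case of Theorem 4. Together with part (1) and identity (1), case (a) gives

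$$2k+3\le D_1(\sigma_k)\le D_d(\sigma_k)\le2T(\sigma_k)+1\le2k+3 .$$

Equality therefore holds throughout. The same chain with $k=0$ applies to EUAF and PEUAF.

(3) Put $k=T-1$. For $D=2T+1$, take $\sigma_k$. For $T<D\le2T$, take $\varrho=\sigma_{k,s}$ with $s=D-T-1$. Theorems 3 and 4(b) give

$$k+s+2\le D_1(\varrho)\le D_d(\varrho)\le T(\varrho)+s+1\le k+s+2 ,$$

which determines both $T(\varrho)$ and $D_d(\varrho)$.

For $D=T$, take $\widehat\sigma_k$. If $g$ were available at depth $k$, there would be networks $\phi_n$ of that depth and of bounded width within $1/4$ of $g(nx)$ on $[0,1]$. Only finitely many of them could be monotone on a given interval, contradicting Theorem 4(c). So $k+1\le T(\widehat\sigma_k)\le D_1(\widehat\sigma_k)\le k+1$. ∎

## 4. Conclusion and Discussion

The depth needed for fixed-size approximation is unbounded on $\mathscr A$. Among activations whose triangle wave takes $T$ layers, its largest value is exactly $2T+1$. The construction uses one triangle wave to locate the input, one analytic layer, and a second triangle wave to read a value. In the worst case, none of these layers can be saved.

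The lower bounds allow skip connections and need only convergence in measure. By Fubini's theorem, the depths in Theorem 1(2) and (3) are therefore also the exact depths in $L^p$ for $0<p<\infty$. The exponential growth of $\sigma_k$ is not essential either. With the negative branch $e^t-1$, the exponential is still available at depth one and Theorem 4(a) still applies. This gives an increasing Lipschitz activation in $\mathscr B$ with minimum depth $2k+3$.

The results also show when a trainable frequency saves depth. For PEUAF it does not: two layers fail even if every neuron has its own frequency. For $\sigma_k$ it does. If $g(\ell_k(t))$ is replaced by $g(w\ell_k(t))$ with $w$ trainable and unbounded, then $g(w\ell_k(t/w))\to g(t)$ as $w\to\infty$. The proof of Theorem 2 then lowers the depth from $2k+3$ to at most three.

Two questions remain open. We do not know whether polynomial width is always possible at depth $2T+1$ when the activation has no corner. For $d\ge2$, we have realized every depth from $T+1$ to $2T+1$, but have not decided whether $D_d=T$ can occur when $T\ge2$.
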